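\documentclass[12pt]{article}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\KL}{d_{\mathsf{KL}}}
\newcommand{\Bern}{\mathsf{Bern}}
\newcommand{\Ind}{\mathbf{1}}

\title{A Short Proof of the Query Threshold\\ for Random Subgraph Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the planted dense subgraph problem, one must decide whether a random graph with $n$ vertices and edge density $q$ hides $k$ vertices among which the density is $p>q$. Huleihel, Mazumdar and Pal gave upper and lower bounds on the number of non-adaptive edge queries that this decision requires. We give a short, self-contained proof of their theorem.

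The lower bound follows from one non-asymptotic inequality, valid for every query set. Its proof takes about a page and uses no concentration estimate, truncation or case analysis. It also yields the sharp constant that those authors conjectured: for $k=o(n)$ above the full-observation threshold, the query complexity is $(2+o(1))\frac{n^2}{k^2\KL^2(p\|q)}\log^2\frac nk$.
\end{abstract}

\section{Introduction}

Detecting a dense subgraph planted in an Erd\H{o}s--R\'enyi graph is a basic model of community detection. Its statistical limits are known when the whole graph is visible \cite{ACV14}. Huleihel, Mazumdar and Pal \cite{HMP} asked how much of the graph a test has to see, if the pairs it inspects are fixed in advance.

The hard part of their answer is the lower bound, which must cover every pattern of queries, including very irregular ones. In this paper we show that an elementary argument treats all patterns at once.

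\subsection{Model Formulation and Goal}

Fix $0<q<p\le1$, and let $k=k(n)$ with $n\to\infty$. Logarithms are natural.

\begin{definition}[Planted dense subgraph detection]
Let $\A$ be the adjacency matrix of a random graph on $[n]$. Under $\Hy_0$, the entries $\A_{ij}$, $i<j$, are independent $\Bern(q)$. Under $\Hy_1$, a uniformly random $k$-set $\K\subseteq[n]$ is drawn first. Given $\K$, the entries are independent, with law $\Bern(p)$ if $i,j\in\K$ and $\Bern(q)$ otherwise.
\end{definition}

\begin{definition}[Non-adaptive queries]
A non-adaptive algorithm with budget $\Q$ selects a set $\mathbb{Q}$ of at most $\Q$ pairs of distinct vertices, possibly at random but independently of $(\K,\A)$. It then sees $(\A_e)_{e\in\mathbb{Q}}$ and names a hypothesis. Its risk $\R$ is the sum of its Type-I and Type-II error probabilities.
\end{definition}

The goal is to find the budgets that allow $\R\to0$ and those that force $\R\ge1-o(1)$. We write
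\[
\rho\triangleq\frac kn,\qquad
D\triangleq\KL(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q},\qquad
\chi^2\triangleq\frac{(p-q)^2}{q(1-q)}.
\]
The likelihood ratio of a single answer is $f(1)\triangleq p/q$, $f(0)\triangleq(1-p)/(1-q)$. With $\E_p$ and $\E_q$ denoting expectations under $\Bern(p)$ and $\Bern(q)$,
\begin{equation}\label{eq:f}
\E_qf=1,\qquad \E_qf^2=\E_pf=1+\chi^2,\qquad \E_p\log f=D.
\end{equation}
In particular $D\le\chi^2$, because $\log f\le f-1$. For $S\subseteq[n]$, let $e(S)$ count the queried pairs inside $S$, and put
\[
\Lambda_S\triangleq\prod_{e\in\mathbb{Q},\;e\subseteq S}f(\A_e).
\]

\subsection{Related Work and Main Contributions}

For planted cliques, R\'acz and Schiffer \cite{RS20} showed that $o(n^2/k^2)$ queries, even adaptive ones, are likely to miss the clique altogether. They also showed that scanning a subsample succeeds with $O(\frac{n^2}{k^2}\log^2n)$ queries. Mardia, Asi and Chandrasekher \cite{MAC20} obtained an efficient test by subsampling the degree test of Ku\v{c}era \cite{Kuc95}. Mardia, Verchand and Wein \cite{MVW24} proved that its query exponent is optimal among non-adaptive low-degree tests. Recently Huleihel \cite{Hul26} treated arbitrary planted graphs, with bounds that match up to a factor $\log^2n$ for cliques.

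The closest work is \cite{HMP} itself,\footnote{We refer to the arXiv version whose Theorem~1 has three items, all about non-adaptive queries. Other versions also discuss adaptive queries, about which we make no claim.} which contains the only earlier argument we know for a lower bound of order $\frac{n^2}{k^2}\log^2\frac nk$. That argument starts with a concentration lemma for the number of planted queries and conditions on this number. It then estimates a second moment by hypergeometric tail bounds, separately for small and large overlaps and for $k$ below and above $\sqrt{2n}$.

Our proof needs none of these steps. We divide each query between its two endpoints so that no vertex receives more than $\sqrt{\Q/2}$ in total. The sum over all overlaps is then bounded by a product over vertices. Taking a logarithm \emph{before} averaging over $\K$ turns this product into a sum, so rare planted sets need no special treatment. Dropping the concentration lemma also closes a gap, since that lemma fails for unbalanced query sets (Remark~\ref{rmk:gap}). The same computation replaces $\chi^2$ by $D$, as conjectured in \cite{HMP}. To our knowledge this conjecture was open.

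The individual tools are not new. Bounding a divergence by Jensen's inequality and the subadditivity of $x\mapsto x^t$ is a technique from information theory; see Hayashi \cite{Hay11}. Controlling the overlap of two planted sets through inclusion probabilities is familiar from the spread lemma \cite{MNSZ22}. Lemma~\ref{lem:split} is an explicit fractional version of classical facts about orientations and arboricity \cite{Hak65,DHS91}. The two tests are versions of the scan and degree tests of \cite{RS20,MAC20,HMP}, and querying across a cut also appears in \cite{Hul26}. To allow any constant in the condition on $k$ for the efficient test, we use the idea of Alon, Krivelevich and Sudakov \cite{AKS98} of enumerating vertex sets of bounded size.

\subsection{Main Results}

\begin{theorem}[Detecting a planted dense subgraph]\label{thm:main}
Fix $\epsilon>0$.
\begin{enumerate}
\item (Lower bound) Let $k=o(n)$. Every non-adaptive algorithm has $\R\ge1-o(1)$ if
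\begin{equation}\label{eq:lower}
\Q<(2-\epsilon)\frac{n^2}{k^2D^2}\log^2\frac nk.
\end{equation}
\item (Statistical sufficiency) Let $k\ge(2+\epsilon_0)\frac{\log n}{D}$ for a fixed $\epsilon_0>0$. A non-adaptive algorithm with running time $n^{O(\log n)}$ achieves $\R=o(1)$ if $\Q\to\infty$ and
\begin{equation}\label{eq:upper}
\Q\ge(2+\epsilon)\frac{n^2}{k^2D^2}\log^2\frac nk.
\end{equation}
\item (Computational sufficiency) Let $k\ge\sqrt{cn\log n/\chi^2}$ for any fixed $c>0$. A non-adaptive polynomial-time algorithm achieves $\R=o(1)$ with
\begin{equation}\label{eq:poly}
\Q\le\frac{2n^3}{k^3\chi^2}\log^3n.
\end{equation}
\end{enumerate}
\end{theorem}

Theorem~1 of \cite{HMP} has $\chi^4$ in place of $D^2$ in \eqref{eq:lower}. Since $D\le\chi^2$, it follows from the statement above.

\begin{rmk}
The provisos $k=o(n)$ in item~1 and $\Q\to\infty$ in item~2 are implicit in \cite{HMP}, and both are necessary. A single query achieves risk $1-(p-q)\frac{k(k-1)}{n(n-1)}$, which tends to $1$ only if $k=o(n)$. The all-ones answer has probability at least $q^{\Q}$ under both hypotheses, so $\R\ge q^{\Q}$ (cf.\ \cite[Remark~1]{Hul26}). When $k=o(n)$, condition \eqref{eq:upper} already implies $\Q\to\infty$.
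\end{rmk}

Item~1 is a consequence of the following inequality, which holds for all $n$ and $k$.

\begin{proposition}\label{prop:main}
Fix a set $\mathbb{Q}$ of at most $\Q$ queries, and let $P_0,P_1$ be the laws of the answers under $\Hy_0,\Hy_1$. For $t\in(0,1]$, put $m_t\triangleq\E_pf^t$. Then
\begin{equation}\label{eq:main}
\KL(P_1\|P_0)\le\frac{2m_t}{t}\,\Q\,\rho^{2+t}\exp\Big((m_t-1)\rho\sqrt{\Q/2}\Big).
\end{equation}
\end{proposition}

At $t=1$ we have $m_1-1=\chi^2$, which gives the constant of \cite{HMP}. As $t\downarrow0$ we have $m_t-1\sim tD$, which gives the sharp one. We prove items~2 and~3 in Section~\ref{sec:upper}, and Proposition~\ref{prop:main} and item~1 in Section~\ref{sec:lower}.

\section{Algorithms and Upper Bounds}\label{sec:upper}

Since $\K$ is uniform, both tests can use fixed query sets. For a fixed set $T\subseteq[n]$, the hypergeometric variable $|\K\cap T|$ has mean $\rho|T|$ and variance at most $\rho|T|$. By Chebyshev's inequality,
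\begin{equation}\label{eq:sample}
\frac{|\K\cap T|}{\rho|T|}\to1\quad\text{in probability, whenever }\rho|T|\to\infty.
\end{equation}

\subsection{Scan Test}

Let $L\triangleq\min\{\log n,\ \rho D\sqrt{\Q/(2+\epsilon)}\}$. Condition \eqref{eq:upper} gives $\rho\ge e^{-L}$. Together with $\Q\to\infty$, this forces $L\to\infty$. Fix $\eta>0$ with $2(1+3\eta)^2\le2+\min\{\epsilon,\epsilon_0\}$, and set
\[
M\triangleq\Big\lfloor\frac{2(1+3\eta)L}{\rho D}\Big\rfloor,\qquad
s\triangleq\Big\lceil\frac{2(1+2\eta)L}{D}\Big\rceil.
\]

\begin{algorithm}[H]
\caption{\texttt{Scan Test}}
\begin{algorithmic}[1]
\STATE Query every pair inside $[M]$.
\STATE Output $\Hy_1$ if and only if $\log\Lambda_S\ge(1+\eta)sL$ for some $s$-set $S\subseteq[M]$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of item 2]
The assumption on $k$ and $L\le\log n$ give $M\le n$. The test makes at most $M^2/2\le\Q$ queries and examines $n^{O(\log n)}$ sets.

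Under $\Hy_0$, each $\Lambda_S$ has mean $1$. Also $M/s\le2/\rho\le2e^L$. By Markov's inequality and a union bound, the Type-I error is at most
\[
\binom Ms e^{-(1+\eta)sL}\le\Big(\frac{eM}{s}\,e^{-(1+\eta)L}\Big)^s\le\big(2e^{1-\eta L}\big)^s\to0.
\]

Under $\Hy_1$, since $s/(\rho M)\to\frac{1+2\eta}{1+3\eta}<1$, \eqref{eq:sample} shows that $|\K\cap[M]|\ge s$ with probability $1-o(1)$. Condition on such a $\K$, and let $S$ consist of the first $s$ planted vertices. Then $\log\Lambda_S/\binom s2$ is an average of i.i.d.\ variables with a fixed law of mean $D$, so it tends to $D$ in probability. The threshold divided by $\binom s2$ tends to $\frac{1+\eta}{1+2\eta}D<D$. Hence the Type-II error vanishes.
\end{proof}

\subsection{Degree Test}

Fix an integer $r\ge1$ so large that
\begin{equation}\label{eq:r}
\sigma^2\triangleq(1+\chi^2)^r-1>16r\chi^2/c.
\end{equation}
Take disjoint sets $I,J\subseteq[n]$ of respective sizes
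\[
a\triangleq\Big\lceil\frac{\log n}{\rho}\Big\rceil,\qquad
b\triangleq\Big\lfloor\min\Big\{\frac n2,\ \frac{\log^2n}{\rho^2\chi^2}\Big\}\Big\rfloor.
\]
They exist for large $n$ because $a=O(\sqrt{n\log n})$. The assumption on $k$ also gives
\begin{equation}\label{eq:b}
\rho^2b\ge\Big(\frac{c}{2\chi^2}-o(1)\Big)\log n,\qquad \rho b=\omega(\log n).
\end{equation}

\begin{algorithm}[H]
\caption{\texttt{Degree Test}}
\begin{algorithmic}[1]
\STATE Query every pair between $I$ and $J$.
\STATE For each $r$-set $U\subseteq I$, compute $T_U\triangleq\sum_{j\in J}\big(\prod_{i\in U}f(\A_{ij})-1\big)$.
\STATE Output $\Hy_1$ if and only if $\max_UT_U\ge\tau\triangleq\rho b\sigma^2/2$.
\end{algorithmic}
\end{algorithm}

For $c>16$ one can take $r=1$. The test then simply looks for a vertex of $I$ with many neighbors in $J$.

\begin{proof}[Proof of item 3]
The number of queries is $ab$, which satisfies \eqref{eq:poly}, and the test uses $O(n^{r+1})$ arithmetic operations. Each summand of $T_U$ has absolute value at most the constant $B\triangleq(p/q)^r$.

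Under $\Hy_0$, the $b$ summands are independent, with mean $0$ and variance $\sigma^2$ by \eqref{eq:f}. Bernstein's inequality \cite[Section~2.8]{BLM13} and \eqref{eq:b} give
\[
\pr(T_U\ge\tau)\le\exp\Big(-\frac{\tau^2}{2b\sigma^2+2B\tau/3}\Big)
=\exp\Bigg(-\frac{\sigma^2}{\frac{8}{\rho^2b}+\frac{4B}{3\rho b}}\Bigg)
\le n^{-\frac{c\sigma^2}{16\chi^2}+o(1)}.
\]
This is $o(n^{-r})$ by \eqref{eq:r}, so a union bound over $U$ shows that the Type-I error vanishes.

Under $\Hy_1$, \eqref{eq:sample} gives $|\K\cap I|\ge r$ and $|\K\cap J|\ge3\rho b/4$ with probability $1-o(1)$. Condition on such a $\K$, and fix an $r$-set $U\subseteq\K\cap I$. The summands are independent. By \eqref{eq:f}, they have mean $\sigma^2$ for $j\in\K$ and mean $0$ otherwise. So $T_U$ has mean at least $3\tau/2$ and variance at most $bB^2$. Chebyshev's inequality yields
\[
\pr(T_U<\tau\mid\K)\le\frac{4bB^2}{\tau^2}=\frac{16B^2}{\sigma^4\rho^2b}\to0.\qedhere
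\]
\end{proof}

\section{Statistical Lower Bound}\label{sec:lower}

Fix a set $\mathbb{Q}$ of at most $\Q$ queries and regard it as a graph on $[n]$. We first share its edges among the vertices, and then use the shares to bound the divergence.

\subsection{Splitting the Queries Among the Vertices}

\begin{lemma}\label{lem:split}
There are weights $w_{uv}\in[0,1]$, equal to zero unless $\{u,v\}\in\mathbb{Q}$, such that $w_{uv}+w_{vu}=1$ for every $\{u,v\}\in\mathbb{Q}$, and $\sum_vw_{uv}\le\sqrt{\Q/2}$ for every $u$.
\end{lemma}

\begin{proof}
Let $N(u)$ and $d_u$ be the neighborhood and the degree of $u$ in $\mathbb{Q}$. For $v\in N(u)$, put $w_{uv}\triangleq d_v/(d_u+d_v)$. By $d_u+d_v\ge2\sqrt{d_ud_v}$ and the Cauchy--Schwarz inequality,
\[
\sum_vw_{uv}\le\frac12\sum_{v\in N(u)}\sqrt{\frac{d_v}{d_u}}
\le\frac12\Big(\sum_{v\in N(u)}d_v\Big)^{1/2}\le\frac12\sqrt{2\Q}.\qedhere
\]
\end{proof}

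\subsection{Hypothesis Test Over the Queried Pairs}

The only property of the prior that we use is
\begin{equation}\label{eq:spread}
\pr(S\subseteq\K)=\binom{k}{|S|}\Big/\binom{n}{|S|}\le\rho^{|S|}\qquad\text{for all }S\subseteq[n].
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Write $m=m_t$. Jensen's inequality gives $m\ge e^{tD}\ge1$. The likelihood ratio of the answers is $Z=\E_{\K'}\Lambda_{\K'}$, where $\K'$ is an independent copy of $\K$. We work under $\Hy_1$, so that $\KL(P_1\|P_0)=\E\log Z$. Let $V\subseteq\K$ be the set of endpoints of the queries that lie inside $\K$.

\medskip\noindent\emph{Step 1: Average over the answers.}
Let $\mathcal F$ be generated by $\K$ and the answers to the queries inside $\K$. Given $\mathcal F$, the other answers are independent $\Bern(q)$, so their factors in $\Lambda_{\K'}$ average to $1$. Applying \eqref{eq:spread} to $\K'$, we get
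\[
\E[Z\mid\mathcal F]=\E_{\K'}\Lambda_{V\cap\K'}\le\sum_{S\subseteq V}\rho^{|S|}\Lambda_S.
\]
The function $x\mapsto x^t$ is increasing, concave and subadditive, so $\E[Z^t\mid\mathcal F]\le\sum_{S\subseteq V}\rho^{t|S|}\Lambda_S^t$. Given $\K$, the answers inside $\K$ are independent $\Bern(p)$. Therefore
\begin{equation}\label{eq:step1}
\E[Z^t\mid\K]\le\sum_{S\subseteq V}\rho^{t|S|}m^{e(S)}.
\end{equation}

\medskip\noindent\emph{Step 2: Factorize.}
With the weights of Lemma~\ref{lem:split}, put $W_u\triangleq\sum_{v\in\K}w_{uv}$. Every $S\subseteq\K$ satisfies
\[
e(S)=\sum_{u\in S}\sum_{v\in S}w_{uv}\le\sum_{u\in S}W_u.
\]
So the sum in \eqref{eq:step1} is at most $\prod_{u\in V}(1+\rho^tm^{W_u})$. By Jensen's inequality and $\log(1+x)\le x$,
\begin{equation}\label{eq:step2}
t\,\E[\log Z\mid\K]\le\log\E[Z^t\mid\K]\le\rho^t\sum_{u\in V}m^{W_u}
\le\rho^t\sum_{(u,v)}\Ind\{u,v\in\K\}\,m^{W_u}.
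\end{equation}
The last sum runs over the at most $2\Q$ ordered pairs with $\{u,v\}\in\mathbb{Q}$.

\medskip\noindent\emph{Step 3: Average over $\K$.}
Fix such a pair $(u,v)$. By convexity, $m^w\le1+(m-1)w$ for $w\in[0,1]$. Since $w_{uu}=0$ and $w_{uv}\le1$,
\[
m^{W_u}\le m\prod_{x\ne u,v}\big(1+(m-1)w_{ux}\Ind\{x\in\K\}\big).
\]
Multiply by $\Ind\{u,v\in\K\}$ and expand the product. All coefficients are nonnegative, so \eqref{eq:spread} applies term by term. With Lemma~\ref{lem:split}, this gives
\[
\E\big[\Ind\{u,v\in\K\}\,m^{W_u}\big]\le m\rho^2\prod_{x\ne u,v}\big(1+(m-1)\rho w_{ux}\big)
\le m\rho^2e^{(m-1)\rho\sqrt{\Q/2}}.
\]
Taking expectations in \eqref{eq:step2} proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of item 1]
We may assume $\epsilon<2$. Put $\ell\triangleq\log(n/k)\to\infty$ and $\theta\triangleq\sqrt{1-\epsilon/2}<1$. Condition \eqref{eq:lower} says that $\rho\sqrt{\Q/2}<\theta\ell/D$. Since $m_t=1+tD+o(t)$ as $t\downarrow0$, we can fix $t\in(0,1]$ with
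\[
\kappa\triangleq t-\theta(m_t-1)/D>0.
\]
Proposition~\ref{prop:main} then gives, uniformly over all sets of at most $\Q$ queries,
\[
\KL(P_1\|P_0)\le\frac{4m_t}{tD^2}\,\ell^2e^{-\kappa\ell}\to0.
\]
By Pinsker's inequality \cite[Lemma~2.5]{Tsy09}, every deterministic algorithm satisfies
\[
\R\ge1-\mathsf{TV}(P_0,P_1)\ge1-\sqrt{\KL(P_1\|P_0)/2}=1-o(1).
\]
The bound is uniform, so it extends to randomized algorithms by conditioning on their internal randomness.
\end{proof}

\begin{rmk}[The number of planted queries need not concentrate]\label{rmk:gap}
Lemma~1 of \cite{HMP} implies that $e(\K)\le(1+o(1))\rho^2\Q$ with high probability, for budgets in the range of its lower bound with $\rho^2\Q\to\infty$. This can fail. Take $k=\lfloor\sqrt n\rfloor$, and query all pairs between disjoint sets $I$ and $J$ with $|I|=\lceil1/\rho\rceil$ and $|J|=\lfloor\ell^2/(\rho\chi^4)\rfloor$. Then $e(\K)=|\K\cap I|\,|\K\cap J|$. The first factor converges in law to $\mathsf{Poisson}(1)$, and the second obeys \eqref{eq:sample}. Hence
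\[
\pr\big(e(\K)>\tfrac32\rho^2\Q\big)\to1-2/e.
\]
The reason is that two queries with a common endpoint are both planted with probability of order $\rho^3$, whereas the variance estimate in \cite{HMP} uses $\rho^4$.
\end{rmk}

\section{Conclusion and Outlook}

We have proved all three parts of the theorem of \cite{HMP}, with a lower bound that now matches the scan test in the leading constant. We close with three questions that the argument does not settle.
\begin{itemize}
\item The proof needs the query graph to be independent of $(\K,\A)$. Does the same constant hold for adaptive queries?
\item Proposition~\ref{prop:main} remains valid when $p$ and $q$ depend on $n$. In which of those regimes is it sharp?
\item The gap between items~2 and~3 is supported, for cliques, by the low-degree bound of \cite{MVW24}. Can it be derived from the planted clique conjecture for arbitrary query sets?
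\end{itemize}

\end{document}
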